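# A sharp contrast threshold for spurious local minima in least-squares inverse elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a stationary point of the least-squares misfit of inverse elasticity is a reconstruction. The answer depends on the contrast of the a priori bounds on the shear and longitudinal moduli, and the critical contrast is nine. Below nine, with the misfit measured in the energy norm of the softest admissible material, every stationary point fits the true displacement up to an explicit multiple of the noise level. This holds for all domains, loads, and convex admissible sets. Above nine, on every domain and for every equivalent Hilbert norm, there is an identifiable box-constrained problem with two loads and a nonglobal local minimum. The proofs use a symmetric tangential cone inequality and a three-phase laminate. Below the threshold, the projected adaptive stochastic gradient method recovers identifiable coefficients from every starting point with high probability.

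## 1 Introduction

Convergence theorems for nonconvex first-order methods bound a stationarity residual. Zhu and Huang [1] prove such bounds, with high probability, for adaptive and proximal stochastic methods. They apply them to the recovery of Lamé coefficients $\lambda_*\le\lambda\le\lambda^*$, $\mu_*\le\mu\le\mu^*$ from a $W^{1,2}$ measurement of the displacement, and read the result as a confidence statement about the reconstruction. That reading requires a further fact, namely that stationary points of the misfit fit the data.

We ask for which coefficient bounds this is true. The answer is governed by

$$
\kappa=\max\Bigl\{\frac{\mu^*}{\mu_*},\ \frac{\lambda^*+2\mu^*}{\lambda_*+2\mu_*}\Bigr\},
\qquad
\gamma=\frac{9-\kappa}{7+\kappa}.
$$

Some Hilbert norm on $W_0^{1,2}$ excludes nonglobal local minima, for all loads and all convex admissible sets, if and only if $\kappa\le9$. At fixed density, this says that each of the two elastic wave speeds varies by a factor of at most three.

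Earlier work follows three routes. The first is geometric: Chavent and Kunisch [2,3] establish stability of output least squares for a diffusion coefficient under $H^1$ observation, with hypotheses on the state and the admissible set. The second uses the tangential cone condition of Hanke, Neubauer, and Scherzer [4] and its weaker forms [5,6]. The closest result for elasticity is that of Hubmer, Sherina, Neubauer, and Scherzer [7], who verify a condition of this kind locally. For discretized elliptic problems, Harrach gives numerical examples of local minima [8], and describes neighborhoods free of spurious stationary points as part of a globalized solver [9]. The third route replaces least squares by a convex functional, such as an equation error or a misfit whose norm depends on the unknown [10,11].

We keep the norm fixed, as in [1]. To our knowledge, no exact threshold was known in this setting. Table 1 compares the result with what the standard tools give.

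**Table 1.** Ranges of contrast for exact data. The first two rows are obtained by applying the cited tools to the present problem; see Remark 3.1.

| Argument | Contrast | Conclusion |
|---|---|---|
| Tangential cone estimate [4] | $\kappa<2$ | stationary points are global minima |
| Spectral bounds for operator products [12] | $\kappa<3+2\sqrt2$ | stationary points are global minima |
| Theorem 3.1 | $\kappa<9$ | stationary points are global minima |
| Theorem 3.1 | $\kappa=9$ | local minima are global |
| Theorem 4.1 | $\kappa>9$ | spurious minima occur for every equivalent Hilbert norm |

The contributions are:

1. a global error bound for $\kappa<9$, with noise amplification factor $1/\gamma$, which is optimal for $3<\kappa<9$;
2. spurious local minima for every $\kappa>9$, every domain, and every equivalent Hilbert norm;
3. spurious local minima among all bounded coefficient fields on a thin annulus;
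4. a high-probability bound on the coefficient error of the last iterate of the projected adaptive method;
5. corresponding statements for the standard Sobolev norm and for homogeneous media.

Section 2 fixes the setting and proves the basic inequality. Sections 3 and 4 treat the two sides of the threshold. Section 5 analyzes the stochastic iteration, Section 6 returns to the model of [1], and Section 7 concludes.

## 2 Setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $V=W_0^{1,2}(\Omega;\mathbb R^2)$. For $\theta=(\lambda,\mu)\in L^\infty(\Omega)^2$ put

$$
B_\theta(v,w)=\int_\Omega\lambda\operatorname{div}v\operatorname{div}w+2\mu\,\boldsymbol\varepsilon(v):\boldsymbol\varepsilon(w),
\qquad \boldsymbol\varepsilon(v)=\tfrac12(\nabla v+\nabla v^\top).
$$

Fix constants $0<\lambda_*<\lambda^*$ and $0<\mu_*<\mu^*$. Write $\theta_*=(\lambda_*,\mu_*)$ and $\theta^*=(\lambda^*,\mu^*)$, and let $\Theta$ be the set of fields with $\theta_*\le\theta\le\theta^*$ almost everywhere.

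Given finitely many loads $F_j\in V^*$, the displacement $u[\theta]=(u_j[\theta])_j$ solves $B_\theta(u_j[\theta],\cdot)=F_j$. Forms and squared norms of such tuples are summed over $j$. The forward map is real analytic near $\Theta$, and

$$
B_\theta(u'[\theta]h,\cdot)=-B_h(u[\theta],\cdot). \tag{2.1}
$$

Let $\theta^\dagger$ be the true coefficient and $u^\dagger=u[\theta^\dagger]$. For data $z_j\in V$ and $\eta\ge0$ we study

$$
\min_{\theta\in\mathcal C}\ f(\theta)+\eta\mathcal R(\theta),
\qquad f(\theta)=\tfrac12\|u[\theta]-z\|_X^2 .
$$

Here $\|\cdot\|_X$ is an *admissible norm*, meaning a Hilbert norm on $V$ equivalent to the $W^{1,2}$ norm.

### 2.1 Notation and preliminaries

We have $2|\boldsymbol\varepsilon(v)|^2=2(\operatorname{div}v)^2+(\operatorname{curl}v)^2-4\det\nabla v$, and $\int\det\nabla v=0$ for $v\in V$. Hence, for constant $\theta$,

$$
B_\theta(v,v)=\mu\|\operatorname{curl}v\|_{L^2}^2+(\lambda+2\mu)\|\operatorname{div}v\|_{L^2}^2. \tag{2.2}
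$$

The *reference norm* $\|v\|_*^2=B_{\theta_*}(v,v)$ is therefore admissible, and

$$
\|v\|_*^2\le B_\theta(v,v)\le B_{\theta^*}(v,v)\le\kappa\|v\|_*^2,\qquad\theta\in\Theta. \tag{2.3}
$$

**Assumption 2.1 (Admissible set and data).** The set $\mathcal C\subset\Theta$ is convex and contains $\theta^\dagger$. The regularizer $\mathcal R:\mathcal C\to[0,\infty)$ is convex, and $\|z-u^\dagger\|_X\le\Delta_{\rm obs}$.

The stationarity gap is

$$
\mathcal G(\theta)=\sup_{\theta'\in\mathcal C}\bigl\{f'(\theta)(\theta-\theta')+\eta\mathcal R(\theta)-\eta\mathcal R(\theta')\bigr\}.
$$

A point is *stationary* if $\mathcal G(\theta)=0$. Local minimizers, understood in the $L^\infty$ topology, are stationary. In finite dimensions, with $\Phi=f+\eta\mathcal R+\iota_{\mathcal C}$, we have $\mathcal G(\theta)\le\operatorname{diam}(\mathcal C)\operatorname{dist}(0,\partial\Phi(\theta))$. Thus the residual used in [1] controls the gap.

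For $\theta\in\Theta$ define the displacement error and its linearization by

$$
e=u[\theta]-u^\dagger,\qquad v=u'[\theta](\theta-\theta^\dagger).
$$

The state equations and (2.1) give

$$
B_\theta(v,\cdot)=B_{\theta^\dagger}(e,\cdot),
\qquad
B_\theta(e,\cdot)=-B_{\theta-\theta^\dagger}(u^\dagger,\cdot). \tag{2.4}
$$

For a partition of $\Omega$ into $n$ measurable zones, let $\Theta_n\subset\Theta$ consist of the fields that are constant on each zone. We identify $\Theta_n$ with a box in $\mathbb R^{2n}$, with Euclidean norm $|\cdot|$.

**Assumption 2.2 (Identifiable zones).** We have $\mathcal C=\Theta_n$ and $\eta=0$, and $\theta^\dagger$ is the only element of $\Theta_n$ with displacement $u^\dagger$.

This assumption is needed only to pass from displacements to coefficients. It implies that, for some $\nu>0$,

$$
\|u[\theta]-u^\dagger\|_X\ge\nu|\theta-\theta^\dagger|,\qquad\theta\in\Theta_n. \tag{2.5}
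$$

Indeed, the cone generated by $\Theta_n-\theta^\dagger$ is closed. By (2.4), the linear map $h\mapsto B_h(u^\dagger,\cdot)$ vanishes at none of its unit vectors. Compactness, (2.3), and (2.4) give (2.5).

### 2.2 A symmetric cone inequality

**Lemma 2.1 (Symmetric cone inequality).** For all $\theta,\theta^\dagger\in\Theta$,

$$
\|v-e\|_*^2\le\frac{\kappa-1}{8}\|v+e\|_*^2. \tag{2.6}
$$

Equivalently,

$$
(v,e)_*\ge\frac\gamma2\bigl(\|v\|_*^2+\|e\|_*^2\bigr). \tag{2.7}
$$

*Proof.* For vectors $p,q$ in a Euclidean space and $r,r'\in[0,R]$,

$$
(rp-r'q)\cdot(p-q)+\frac R8|p+q|^2\ge0. \tag{2.8}
$$

The left side is affine in $(r,r')$, so it suffices to check the four corners. At $(0,0)$ and $(R,R)$ it is clearly nonnegative. At $(R,0)$ it equals $\frac R8|3p-q|^2$, and at $(0,R)$ it equals $\frac R8|p-3q|^2$.

Test the first identity in (2.4) with $v-e$ and split off $\theta_*$:

$$
0=\|v-e\|_*^2+B_{\theta-\theta_*}(v,v-e)-B_{\theta^\dagger-\theta_*}(e,v-e).
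$$

Apply (2.8) pointwise to the divergences with $R=\lambda^*-\lambda_*$, and to the strains with $R=2(\mu^*-\mu_*)$. This gives

$$
\|v-e\|_*^2\le\tfrac18B_{\theta^*-\theta_*}(v+e,v+e).
$$

Now (2.3) yields (2.6), and expanding both squares yields (2.7). ∎

## 3 Global recovery below contrast nine

In this section $\|\cdot\|_X=\|\cdot\|_*$.

**Theorem 3.1 (Stationarity implies recovery).** Let Assumption 2.1 hold.

(i) If $\kappa<9$, then every $\theta\in\mathcal C$ satisfies

$$
\|u[\theta]-u^\dagger\|_*^2\le\frac{\Delta_{\rm obs}^2}{\gamma^2}+\frac2\gamma\bigl(\mathcal G(\theta)+\eta\mathcal R(\theta^\dagger)\bigr).
$$

(ii) If $\kappa\le9$, $z=u^\dagger$, and $\eta=0$, then $f$ vanishes at every local minimizer on $\mathcal C$.

*Proof.* We have $f'(\theta)(\theta-\theta^\dagger)=(e,v)_*-(z-u^\dagger,v)_*$. For $\kappa<9$, inequality (2.7) and Young's inequality give

$$
f'(\theta)(\theta-\theta^\dagger)
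\ge\frac\gamma2\|e\|_*^2+\frac\gamma2\|v\|_*^2-\Delta_{\rm obs}\|v\|_*
\ge\frac\gamma2\|e\|_*^2-\frac{\Delta_{\rm obs}^2}{2\gamma}. \tag{3.1}
$$

The left side is at most $\mathcal G(\theta)+\eta\mathcal R(\theta^\dagger)$, which proves (i).

For (ii), put $\varphi(t)=f(\theta^\dagger+t(\theta-\theta^\dagger))$. Since $\gamma\ge0$, applying (2.7) along the segment gives $t\varphi'(t)\ge0$ on $[0,1]$. If $\theta$ is a local minimizer, then $\varphi$ is constant on an interval ending at $1$. By analyticity, $\varphi(1)=\varphi(0)=0$. ∎

**Corollary 3.1 (Global PL geometry).** Let Assumptions 2.1 and 2.2 hold and let $\kappa<9$. Then, on $\Theta_n$,

$$
\|u[\theta]-u^\dagger\|_*\le\frac{\Delta_{\rm obs}}\gamma+\frac2{\gamma\nu}\operatorname{dist}(0,\partial\Phi(\theta)).
$$

For exact data this is the Polyak–Łojasiewicz inequality $\frac12\operatorname{dist}(0,\partial\Phi)^2\ge\frac14\gamma^2\nu^2f$.

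*Proof.* Let $\zeta\in\partial\Phi(\theta)$. The vector $\zeta-\nabla f(\theta)$ is normal to $\Theta_n$, so (2.5) gives

$$
f'(\theta)(\theta-\theta^\dagger)\le\zeta\cdot(\theta-\theta^\dagger)\le|\zeta|\,\|e\|_*/\nu .
$$

Insert this in (3.1) and solve the quadratic inequality for $\|e\|_*$. ∎

**Remark 3.1 (Relation to the classical conditions).** For exact data, (3.1) is the weak tangential cone condition [5,6] on all of $\Theta$. The usual estimate from (2.4) is $\|v-e\|_*\le(\kappa-1)\|e\|_*$, which excludes spurious stationary points only for $\kappa<2$.

Spectral bounds do better. By (2.3) and the Kantorovich inequality, $v$ and $e$ each make an angle of at most $\arcsin\frac{\kappa-1}{\kappa+1}$ with the Riesz representative of $B_\theta(v,\cdot)$. This suffices for $\kappa<3+2\sqrt2$, the threshold for products of general positive matrices [12]. Lemma 2.1 goes further because the coefficients act by pointwise multiplication. Its proof also applies on any conforming finite element subspace of $V$, with the same constant.

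## 4 Spurious minima above contrast nine

We first construct a trap for a chain of springs, and then transfer it to elasticity.

### 4.1 Spring chains

Let $H=\{y\in\mathbb R^n:\sum_iy_i=0\}$. Juxtaposition of vectors denotes the componentwise product, and $x\equiv x'$ means that $x-x'$ is a constant vector. For positive stiffnesses $a\in\mathbb R^n$ and a load $g\in\mathbb R^n$, let $y[a]$ be the unique element of $H$ with $a\,y[a]\equiv g$. Its derivative satisfies

$$
a\,(y'[a]h)\equiv-h\,y[a]. \tag{4.1}
$$

**Lemma 4.1 (Three-phase chain).** Let $\kappa>3$. For all large $n$ there are $a,b\in\{1,\kappa\}^n$ and $v,e\in H$ with $av\equiv be$ such that, as $n\to\infty$,

$$
\frac{v\cdot e}{|v|\,|e|}\to\gamma .
$$

Moreover, at three marked indices $i_1,i_2,i_3$ the triples $(a_i,b_i,e_i)$ equal $(1,1,-1+o(1))$, $(1,1,1+o(1))$, and $(\kappa,\kappa,o(1))$.

*Proof.* Put $\phi=\frac{\kappa-3}{2(\kappa-1)}$ and consider three phases, each of which gives equality in (2.8).

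| proportion | $a$ | $b$ | $v$ | $e$ |
|---|---|---|---|---|
| $2/(\kappa-1)$ | $1$ | $1$ | $(\kappa-3)/2$ | $-(\kappa-3)/2$ |
| $\phi$ | $\kappa$ | $1$ | $1$ | $3$ |
| $\phi$ | $1$ | $\kappa$ | $-3$ | $-1$ |

In every row $av-be=\kappa-3$, and both $v$ and $e$ have mean zero. The mean of $ve$ is $\phi(9-\kappa)$, while $v^2$ and $e^2$ both have mean $\phi(7+\kappa)$.

Assign the values $(a,b,e)$ of the table to $n-3$ indices, with proportions tending to those listed. Give the marked indices the values $(1,1,-1)$, $(1,1,1)$, and $(\kappa,\kappa,0)$. Subtract from $e$ its mean, which is $o(1)$. Finally set

$$
v_i=\frac{b_ie_i+k}{a_i},\qquad k=-\frac{\sum_ib_ie_i/a_i}{\sum_i1/a_i}.
$$

Then $v\in H$ and $k\to\kappa-3$, so the empirical means of $ve$, $v^2$, and $e^2$ converge to those of the table. ∎

For $\kappa>9$ the product $v\cdot e$ is negative, which corresponds to a misfit that increases in the direction of the true coefficient. The next lemma uses a second load to make it increase in every feasible direction.

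**Lemma 4.2 (Trap for an arbitrary inner product).** Let $\kappa>9$. There is $n=n(\kappa)$ with the following property. For every inner product $Q$ on $H$ there are $a\in\{1,\kappa\}^n$, $a^\dagger\in(1,\kappa)^n$, and two loads such that

$$
f_Q(\tilde a)=\frac12\sum_{j=1}^2\bigl\|y_j[\tilde a]-y_j[a^\dagger]\bigr\|_Q^2
$$

satisfies $f_Q(a)>0$ and $(a_i^\dagger-a_i)\,\partial_if_Q(a)>0$ for every $i$.

*Proof.* Fix $n$ in Lemma 4.1 so large that $v\cdot e<0$ and the vectors

$$
(e_{i_1},-1),\qquad(e_{i_2},-1),\qquad(-\kappa e_{i_3},1) \tag{4.2}
$$

positively span $\mathbb R^2$. This is possible because they tend to $(-1,-1)$, $(1,-1)$, and $(0,1)$.

*Step 1: ordering the springs.* The average of $Q$ over all coordinate permutations is a permutation-invariant inner product on $H$. It is therefore a positive multiple of the Euclidean one. After applying one permutation to $a,b,v,e$, we may assume that $Q(v,e)=-n\tau$ with $\tau>0$.

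Define an isomorphism $A:H\to H$ by $(a\,Ay)\cdot w=Q(y,w)$ for all $w\in H$, and put $q=Ae$. Since $q\in H$ and $be\equiv av$,

$$
(be)\cdot q=(aq)\cdot v=-n\tau .
$$

Hence the vector $\omega$ with entries $\omega_i=b_ie_iq_i+\tau$ belongs to $H$.

*Step 2: the second load.* Bold symbols have entries in $\mathbb R^2$, with one component for each load. For $t>0$ set

$$
\mathbf e=(e,\ tA^{-1}\omega),\qquad
\mathbf q=A\mathbf e=(q,\ t\omega),\qquad
\mathbf k=(0,1/t),\qquad
\mathbf r_i=b_i\mathbf e_i-\mathbf k .
$$

As $t\to0$,

$$
\mathbf r_i\cdot\mathbf q_i=b_ie_iq_i-\omega_i+O(t^2)=-\tau+O(t^2).
$$

After their second coordinates are multiplied by $t$, the vectors $\mathbf r_{i_1},\mathbf r_{i_2},-\mathbf r_{i_3}$ tend to (4.2). Fix $t$ so small that they positively span $\mathbb R^2$ and that $\mathbf r_i\cdot\mathbf q_i<0$ for all $i$.

*Step 3: the true stiffnesses.* For all $a^\dagger\in(1,\kappa)^n$ sufficiently close to $b$,

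$$
(a_i^\dagger\mathbf e_i-\mathbf k)\cdot\mathbf q_i<0\qquad\text{for every }i. \tag{4.3}
$$

Define

$$
\mathbf y_i=\frac{a_i^\dagger\mathbf e_i-\mathbf k}{a_i^\dagger-a_i}.
$$

We claim that $a^\dagger$ can be chosen so that also $\sum_i\mathbf y_i=0$. First fix its unmarked entries. At a marked index $a_i=b_i$, so $\mathbf y_i=\mathbf e_i+w_i\mathbf r_i$ with $w_i=(a_i^\dagger-a_i)^{-1}$. The condition $\sum_i\mathbf y_i=0$ thus prescribes the value of

$$
w_{i_1}\mathbf r_{i_1}+w_{i_2}\mathbf r_{i_2}+(-w_{i_3})(-\mathbf r_{i_3}).
$$

Positive spanning gives a solution with nonnegative coefficients, and also a vanishing combination with positive coefficients. Adding a large multiple of the latter makes $w_{i_1},w_{i_2},-w_{i_3}$ as large as we wish. The marked entries of $a^\dagger$ then lie in $(1,\kappa)$ and are close to those of $b$. This proves the claim.

*Step 4: the gradient.* Take the loads $\mathbf g=a\mathbf y$. Then $\mathbf y[a]=\mathbf y$. Since $a^\dagger(\mathbf y-\mathbf e)=a\mathbf y-\mathbf k$, we also have $\mathbf y[a^\dagger]=\mathbf y-\mathbf e$. The residual at $a$ is therefore $\mathbf e\ne0$. By the definition of $A$ and (4.1),

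$$
f_Q'(a)h=Q(\mathbf e,\mathbf y'[a]h)
=\sum_ia_i\mathbf q_i\cdot(\mathbf y'[a]h)_i
=-\sum_ih_i\,\mathbf y_i\cdot\mathbf q_i. \tag{4.4}
$$

The assertion now follows from (4.3). ∎

### 4.2 Laminates on an arbitrary domain

We embed the chain by lamination, a standard device in the theory of composites [13]. There are two cases.

- In the *shear case* $\kappa=\mu^*/\mu_*$, put $c_*=\mu_*$, $c(\theta)=\mu/c_*$, and $\mathbf d=(0,1)$.
- Otherwise, in the *longitudinal case*, put $c_*=\lambda_*+2\mu_*$, $c(\theta)=(\lambda+2\mu)/c_*$, and $\mathbf d=(1,0)$.

For a period $\rho>0$, the $i$th zone consists of the points of $\Omega$ at which the fractional part of $x_1/\rho$ lies in $[\frac{i-1}n,\frac in)$. Applied zone by zone, the linear map $c$ sends $\Theta_n$ onto $[1,\kappa]^n$. For $y\in\mathbb R^n$, let $y^\rho(x_1)$ be the periodic step function with value $y_i$ on the $i$th zone. For $y\in H$ and a chain load $g$ define

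$$
W_\rho y=\mathbf d\int_0^{x_1}y^\rho,\qquad
E_\rho y=\min\Bigl\{1,\frac{\operatorname{dist}(x,\partial\Omega)}\rho\Bigr\}W_\rho y,\qquad
F(w)=c_*\int_\Omega g^\rho\,\mathbf d\cdot\partial_1w .
$$

**Lemma 4.3 (Lamination).** With this load, as $\rho\to0$,

$$
u[\theta]=E_\rho\,y[c(\theta)]+o(1),\qquad
u'[\theta]h=E_\rho\bigl(y'[c(\theta)]c(h)\bigr)+o(1)
$$

in $V$, uniformly for $\theta\in\Theta_n$ and $|h|\le1$. Moreover, $(E_\rho y,E_\rho\tilde y)_*\to c_*|\Omega|\,y\cdot\tilde y/n$.

*Proof.* Since $y$ has mean zero, $|W_\rho y|\le C\rho|y|$. Thus $\nabla(E_\rho y-W_\rho y)$ is bounded by $C|y|$ and supported in a boundary layer whose area tends to zero. It tends to zero in $L^2$. The reference energy density of $W_\rho y$ is $c_*(y^\rho)^2$, so periodic averaging gives the last assertion.

For any zonewise constant $h$, the stress of $W_\rho y$ depends only on $x_1$. Its pairing with $\partial_2w$ vanishes for $w\in V$, and hence

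$$
B_h(W_\rho y,w)=c_*\int_\Omega\bigl(c(h)y\bigr)^\rho\,\mathbf d\cdot\partial_1w .
$$

Constants also pair to zero with $\partial_1w$. Therefore $W_\rho y[c(\theta)]$ satisfies the state equation exactly, apart from the boundary condition, and its derivative satisfies the corresponding equation (2.1). Replacing $W_\rho$ by $E_\rho$ produces residuals that are $o(1)$ in $V^*$. Uniform coercivity completes the proof. ∎

**Theorem 4.1 (Failure for every domain and norm).** Let $\kappa>9$. For every $\Omega$ and every admissible norm there are a partition into $n(\kappa)$ zones, two body forces in $C_c^\infty(\Omega;\mathbb R^2)$, and an interior point $\theta^\dagger$ of $\Theta_n$ such that:

(i) Assumption 2.2 holds;

(ii) for exact data, $f$ has a local minimizer on $\Theta_n$ at which $f>0$.

*Proof.* Take $n$ from Lemma 4.2. By Lemma 4.3 and norm equivalence, the forms $(E_\rho\,\cdot,E_\rho\,\cdot)_X$ converge along a sequence $\rho\to0$ to an inner product $Q$ on $H$. Apply Lemma 4.2 to this $Q$ and set

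$$
\theta_i^\dagger=\theta_*+\frac{a_i^\dagger-1}{\kappa-1}(\theta^*-\theta_*), \tag{4.5}
$$

so that $c(\theta^\dagger)=a^\dagger$. By Lemma 4.3, $f\to f_Q\circ c$ in $C^1(\Theta_n)$ along the sequence.

The set $\mathcal T=\{\theta\in\Theta_n:c(\theta)=a\}$ is a face of the box. It fixes every $\mu_i$ at a bound, and in the longitudinal case it also fixes every $\lambda_i$. For small $\rho$ in the sequence, Lemma 4.2 gives the following on all of $\mathcal T$:

- $f>0$;
- the partial derivative in each fixed coordinate is positive at a lower bound and negative at an upper bound.

Near $\mathcal T$, moving the fixed coordinates to their bounds therefore decreases $f$. A minimizer of $f$ on the compact face $\mathcal T$ is thus a local minimizer on $\Theta_n$. Fix such a $\rho$. The two listed properties persist under small changes of the loads in $V^*$, with the data kept exact.

To obtain (i), choose nonzero test fields $w_1,\dots,w_{2n}$ with disjoint supports, one divergence-free and one curl-free inside each zone. Let $w$ be their sum. By (2.2), the map $h\mapsto(B_h(w,w_k))_k$ is invertible on $\mathbb R^{2n}$. The determinant of

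$$
h\mapsto\bigl(B_h(u_1^\dagger+tw,w_k)\bigr)_k
$$

is therefore a nonzero polynomial in $t$. Replace $F_1$ by $F_1+tB_{\theta^\dagger}(w,\cdot)$, where $t$ is small and is not a root. Then (2.4) gives (i). This invertibility also persists under small changes of the loads, so by density they may be taken in $C_c^\infty$. ∎

**Theorem 4.2 (Optimal noise amplification).** Let $3<\kappa<9$ and $\|\cdot\|_X=\|\cdot\|_*$. For every $\Omega$ and every $0<K<1/\gamma$ there are one load, a segment $\mathcal C=[\theta,\theta^\dagger]\subset\Theta$, and data $z$ such that $\theta$ is stationary for $\eta=0$ and

$$
\|u[\theta]-u^\dagger\|_*>K\|z-u^\dagger\|_* .
$$

*Proof.* Fix a chain from Lemma 4.1 with $0<v\cdot e<|v||e|/K$. Choose $a^\dagger\in(1,\kappa)^n$ close to $b$ with $\sum_i(a_i^\dagger-a_i)^{-1}\ne0$. There is a scalar $k$ for which $y_i=(a_i^\dagger e_i-k)/(a_i^\dagger-a_i)$ defines an element of $H$. With $g=ay$ we obtain $y[a]-y[a^\dagger]=e$, as in Step 4 above. The vector $\tilde v=y'[a](a-a^\dagger)$ solves $a\tilde v\equiv a^\dagger e$, so it is close to $v$.

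Define $\theta^\dagger$ by (4.5), and $\theta$ by the same formula with $a$ in place of $a^\dagger$. For small $\rho$, Lemma 4.3 shows that the cosine of the angle between $u[\theta]-u^\dagger$ and $u'[\theta](\theta-\theta^\dagger)$ lies in $(0,1/K)$. Let $z-u^\dagger$ be the orthogonal projection of the first vector onto the span of the second. Then $f'(\theta)(\theta-\theta^\dagger)=0$, and the stated inequality holds. ∎

### 4.3 Unrestricted coefficient fields

The zones in Theorem 4.1 are unions of thin strips. The next result shows that traps also occur when the coefficients may vary freely from point to point.

**Theorem 4.3 (Failure on the full box).** Let $\kappa>9$, and use either the reference norm or the standard $W^{1,2}$ norm. On $\Omega=\{1<|x|<1+\rho\}$, with $\rho$ sufficiently small, there are $\theta^\dagger\in\Theta$ and two loads in $V^*$ for which the exact-data misfit has a local minimizer on $\Theta$ with $f>0$.

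*Proof.* Apply Lemma 4.2 with the Euclidean inner product, so that $a\mathbf q\equiv\mathbf e$. Regard vectors in $\mathbb R^n$ as step functions of $s=(|x|-1)/\rho\in(0,1)$, on $n$ equal intervals. Define $\theta^\dagger$ and $\theta$ from $a^\dagger$ and $a$ as in (4.5). Now let $\mathbf d$ be the tangential unit vector in the shear case and the radial unit vector in the longitudinal case. For $Y\in W_0^{1,2}(0,1)$ write $[Y]=\rho Y(s)\mathbf d$.

Choose the loads so that $u_j[\theta]=[Y_j]$ with $(Y_1',Y_2')=\mathbf y$. Write $u=u[\theta]$, and define the adjoint state $p$ by $B_\theta(p,\cdot)=(u-u^\dagger,\cdot)_X$.

The fields $[Y]$ are exactly the fixed points of the $O(2)$ action $w\mapsto\chi(R)Rw(R^{-1}\cdot)$, with $\chi=\det$ in the shear case and $\chi=1$ otherwise. All the forms involved are invariant under this action. By uniqueness, $u_j^\dagger=[Y_j^\dagger]$ and $p_j=[P_j]$ for some $Y_j^\dagger$ and $P_j$.

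In polar coordinates, the nonzero strain components of $[Y]$ are $2\varepsilon_{r\varphi}=Y'-\rho Y/|x|$ in the shear case, and $\varepsilon_{rr}=Y'$, $\varepsilon_{\varphi\varphi}=\rho Y/|x|$ otherwise. Hence

$$
B_\theta([Y],[Z])=2\pi\rho\int_0^1\bigl(c_*a\,Y'Z'+\rho\,\beta(Y,Y';Z,Z')\bigr)\,ds,
$$

where $\beta$ is bilinear with uniformly bounded coefficients. The same holds for $B_{\theta^\dagger}$ with $a^\dagger$ in place of $a$, and for $(\cdot,\cdot)_X$ with a constant $c_X>0$ in place of $c_*a$.

The leading problem $\int aY'Z'=\int(g_1Z'+g_0Z)$ is solved by quadrature, with $\|Y\|_{W^{1,\infty}}\le C(\|g_0\|_\infty+\|g_1\|_\infty)$. A Neumann series in $W^{1,\infty}$ therefore gives, uniformly in $s$,

$$
\bigl((Y_j^\dagger)'\bigr)_j=\mathbf y-\mathbf e+O(\rho),\qquad (P_j')_j=\frac{c_X}{c_*}\,\mathbf q+O(\rho).
$$

In particular, $f(\theta)>0$ for small $\rho$.

Put $G_\lambda=-\sum_j\operatorname{div}u_j\operatorname{div}p_j$ and $G_\mu=-2\sum_j\boldsymbol\varepsilon(u_j):\boldsymbol\varepsilon(p_j)$. The function $G_\mu$ converges uniformly to a positive multiple of $-\mathbf y\cdot\mathbf q$. By (4.4), for small $\rho$ it is bounded away from zero, positive where $\theta=\theta_*$, and negative where $\theta=\theta^*$. In the longitudinal case the same is true of $G_\lambda$. In the shear case $\operatorname{div}p_j=0$.

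Fix such a $\rho$, let $\theta+h\in\Theta$, and put $w=u[\theta+h]-u$. Since $B_\theta(w,\cdot)=-B_h(u+w,\cdot)$,

$$
f(\theta+h)-f(\theta)=\tfrac12\|w\|_X^2-B_h(u,p)-B_h(w,p)
\ge\int_\Omega(G_\lambda h_\lambda+G_\mu h_\mu)-\tfrac12\|B_h(p,\cdot)\|_{X^*}^2 .
$$

The gradient of $p$ is bounded. In the longitudinal case the right side is thus at least $c_0\int|h|-C\int|h|^2$, with $c_0>0$. In the shear case the same bound holds with $h_\mu$ in place of $h$. Both are nonnegative when $\|h\|_\infty$ is small. ∎

## 5 High-probability reconstruction

We return to the reference norm and consider the projected adaptive iteration of [1],

$$
\theta_{t+1}=\Pi\bigl(\theta_t-\alpha D_t^{-1}(\nabla f(\theta_t)+\xi_t)\bigr). \tag{5.1}
$$

Here $\Pi$ clips each coordinate to its interval. For diagonal $D_t$ this is the $D_t$-weighted projection onto $\Theta_n$. Let $L>0$ be a Lipschitz constant of $\nabla f$ on $\Theta_n$, and let $\mathcal F_t$ be the history before $\xi_t$ is drawn.

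**Assumption 5.1 (Metric and noise).** The matrix $D_t$ is diagonal and $\mathcal F_t$-measurable, with $0\prec mI\preceq D_t\preceq MI$. The noise satisfies $\mathbb E[\xi_t|\mathcal F_t]=0$ and $\mathbb E[\exp(|\xi_t|^2/\sigma^2)|\mathcal F_t]\le2$.

The next proof combines Corollary 3.1 with the Moreau envelope argument of Davis and Drusvyatskiy [14] and an exponential moment recursion of the kind used by Harvey et al. [15].

**Theorem 5.1 (Recovery from every starting point).** Let Assumptions 2.1, 2.2, and 5.1 hold, let $\kappa<9$, and let $0<\alpha\le m^3/(18LM^2)$. For every $\theta_0\in\Theta_n$, $N\ge1$, and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
|\theta_N-\theta^\dagger|^2\le C\Bigl(\exp(-c_1\alpha N)f(\theta_0)+\alpha\sigma^2\bigl(1+\log\tfrac1\delta\bigr)+\Delta_{\rm obs}^2\Bigr),
$$

where $c_1,C>0$ depend only on $L,m,M,\gamma,\nu$.

*Proof.* Put $r=m/(2LM)$ and

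$$
\psi(\theta)=\min_{\theta'\in\Theta_n}\Bigl\{f(\theta')+\frac{|\theta'-\theta|^2}{2r}\Bigr\}.
$$

Let $\hat\theta_t$ be the unique minimizer for $\theta=\theta_t$. Then $\zeta_t=(\theta_t-\hat\theta_t)/r$ belongs to $\partial\Phi(\hat\theta_t)$. Normal cones of a box are invariant under positive diagonal matrices, so

$$
\hat\theta_t=\Pi\bigl(\hat\theta_t+\alpha D_t^{-1}(\zeta_t-\nabla f(\hat\theta_t))\bigr).
$$

Since $\Pi$ is nonexpansive,

$$
|\theta_{t+1}-\hat\theta_t|\le\bigl|r\zeta_t-\alpha D_t^{-1}(\zeta_t+\beta_t+\xi_t)\bigr|,
\qquad\beta_t=\nabla f(\theta_t)-\nabla f(\hat\theta_t).
$$

Here $|\beta_t|\le\frac m{2M}|\zeta_t|$. Using $\hat\theta_t$ as a competitor in $\psi(\theta_{t+1})$ gives

$$
\begin{aligned}
\psi(\theta_{t+1})-\psi(\theta_t)
&\le-\frac\alpha{2M}|\zeta_t|^2-\alpha D_t^{-1}\zeta_t\cdot\xi_t+\frac{\alpha^2}{rm^2}\Bigl(\frac94|\zeta_t|^2+|\xi_t|^2\Bigr)\\
&\le-\frac\alpha{4M}|\zeta_t|^2-\alpha D_t^{-1}\zeta_t\cdot\xi_t+\frac{\alpha^2}{rm^2}|\xi_t|^2 .
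\end{aligned}\tag{5.2}
$$

Corollary 3.1, applied at $\hat\theta_t$, and $\gamma\le1$ yield

$$
S_t:=\psi(\theta_t)-\frac{4\Delta_{\rm obs}^2}{\gamma^2}\le K|\zeta_t|^2,
\qquad K=\frac4{\gamma^2\nu^2}+\frac r2 . \tag{5.3}
$$

For an $\mathcal F_t$-measurable vector $w$ we have $\mathbb E[\exp(w\cdot\xi_t)|\mathcal F_t]\le\exp(\sigma^2|w|^2)$. When $\sigma|w|\le1$, this follows from $\exp(x)\le x+\exp(x^2)$ and Jensen's inequality. Otherwise it follows from $w\cdot\xi_t\le\sigma^2|w|^2/4+|\xi_t|^2/\sigma^2$ and $\log2<3/4$. By Cauchy–Schwarz, for $0\le b\sigma^2\le\frac12$,

$$
\mathbb E\bigl[\exp(w\cdot\xi_t+b|\xi_t|^2)\,\big|\,\mathcal F_t\bigr]\le\exp(2\sigma^2|w|^2+b\sigma^2).
$$

Set $\ell=m^2/(16M\alpha\sigma^2)$ and $c_1=1/(8MK)$. Apply the last bound with $w=-\ell\alpha D_t^{-1}\zeta_t$ and $b=\ell\alpha^2/(rm^2)$, for which $b\sigma^2=\alpha/(16Mr)\le\frac12$. Together with (5.2) and (5.3), this gives

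$$
\mathbb E[\exp(\ell S_{t+1})|\mathcal F_t]\le\exp\Bigl((1-c_1\alpha)\ell S_t+\frac\alpha{16Mr}\Bigr).
$$

Since $0<c_1\alpha<1$, Jensen's inequality and induction give

$$
\log\mathbb E\exp(\ell S_N)\le(1-c_1\alpha)^N\ell S_0+\frac K{2r}.
$$

We have $S_0\le f(\theta_0)$. By Markov's inequality, with probability at least $1-\delta$,

$$
S_N\le\exp(-c_1\alpha N)f(\theta_0)+\frac1\ell\Bigl(\frac K{2r}+\log\frac1\delta\Bigr).
$$

Finally, $|\theta_N-\hat\theta_N|^2\le2r\psi(\theta_N)$, and (2.5) gives $\nu|\hat\theta_N-\theta^\dagger|\le\sqrt{2\psi(\theta_N)}+\Delta_{\rm obs}$. These bounds prove the theorem. ∎

**Remark 5.1 (Rate and sharpness).** For large $N$, the step $\alpha=\log N/(c_1N)$ gives a squared coefficient error of order

$$
\frac{(1+\log(1/\delta))\log N}{N}+\Delta_{\rm obs}^2 .
$$

The proximal and PL bounds of [1] contain a term of order $\sigma^2\log(N/\delta)$ that does not vanish. No such term is present here.

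Theorem 5.1 fails for every $\kappa>9$. In the example of Theorem 4.1, start near $\mathcal T$ and let the gradient noise be bounded by a sufficiently small constant. Then (5.1) moves every fixed coordinate toward its bound, whatever the step size and diagonal metric. The iterates stay near $\mathcal T$ forever.

## 6 Application to the Sobolev misfit and to homogeneous media

The misfit in [1] is written with a $W^{1,2}$ norm. Theorem 4.1 covers every equivalent Hilbert version of that norm. For the standard version, the positive results hold under a stronger condition, which must depend on the size of the domain.

**Proposition 6.1 (Standard norm).** Let $\|w\|_X^2=\|w\|_{L^2}^2+\|\nabla w\|_{L^2}^2$, and let $\|w\|_{L^2}\le C_\Omega\|\nabla w\|_{L^2}$ on $V$. Put $k_*=\lambda_*+\mu_*$ and $k^*=\lambda^*+\mu^*$.

(i) Lemma 2.1, Theorem 3.1, Corollary 3.1, and Theorem 5.1 hold in this norm with $\kappa$ replaced, also in $\gamma$, by

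$$
\kappa_\Omega=1+\frac{1+C_\Omega^2}{\mu_*}\Bigl(\mu^*-\mu_*+\frac{(k^*-k_*)^2}{k^*+k_*}\Bigr).
$$

(ii) At every contrast $\kappa>1$, every sufficiently large dilate of $\Omega$ carries an exact-data problem with a nonglobal local minimum on a segment in $\Theta$.

*Proof.* (i) With $k=\lambda+\mu$, the energy density is $2\mu|\operatorname{dev}\boldsymbol\varepsilon(w)|^2+k(\operatorname{div}w)^2$, where $\operatorname{dev}$ is the trace-free part. On $V$,

$$
2\|\operatorname{dev}\boldsymbol\varepsilon(w)\|_{L^2}^2=\|\nabla w\|_{L^2}^2\ge\|\operatorname{div}w\|_{L^2}^2 .
$$

Test (2.4) with $v-e$. Treat the deviatoric part as in Lemma 2.1, and for the divergence part use

$$
(kp-k'q)(p-q)\ge-\frac{(k-k')^2}{8(k+k')}(p+q)^2\ge-\frac{(k^*-k_*)^2}{8(k^*+k_*)}(p+q)^2 .
$$

This gives $(1+C_\Omega^2)\|\nabla(v-e)\|_{L^2}^2\le\frac{\kappa_\Omega-1}8\|\nabla(v+e)\|_{L^2}^2$, which implies (2.6) in the norm $X$. The other results use only that inequality and (2.5).

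(ii) Let $\bar\theta$ be the center of the box. Put $\theta=\bar\theta-h$ and $\theta^\dagger=\bar\theta+h$, where $h=(0,h_\mu)$ and $h_\mu$ takes two different small positive values on the two sides of a line through $\Omega$. The first identity in (2.4) becomes

$$
B_{\bar\theta}(v-e,\cdot)=B_h(v+e,\cdot).
$$

Every $S\in V$ equals $v+e$ for some solution of this equation. Each solution arises from a load: solve the coercive problem $B_{2h}(u,\cdot)=B_{\theta^\dagger}(e,\cdot)$ and take $F=B_\theta(u,\cdot)$.

Suppose that $(v,e)_{L^2}\ge0$ for every load. For each test field $w$, integration by parts then gives

$$
|B_h(S,w)|\le C_w\|v-e\|_{L^2}\le C_w\|S\|_{L^2}\qquad\text{for all }S\in V .
$$

Hence $\operatorname{div}(h_\mu\boldsymbol\varepsilon(w))\in L^2$. This is false when the traction of $w$ does not vanish on the line, so some load has $(v,e)_{L^2}<0$.

Dilation by $R$ multiplies this product by $R^2$ and preserves both the equations and $(\nabla v,\nabla e)_{L^2}$. For large $R$ we obtain $f'(\theta)(\theta^\dagger-\theta)=-(v,e)_X>0$. Thus $\theta$ is a nonglobal local minimizer on $[\theta,\theta^\dagger]$. ∎

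**Proposition 6.2 (Homogeneous media).** Suppose that $\mathcal C$ consists of constant coefficients, and use the reference norm. Then Theorem 3.1, Corollary 3.1, and Theorem 5.1 hold at every contrast, with $\gamma$ replaced by $2\kappa/(1+\kappa^2)$.

*Proof.* Write $B_\theta=(K_\theta\,\cdot,\cdot)_*$ with $K_\theta=\lambda K_1+\mu K_2$. Since $\lambda_*K_1+\mu_*K_2=I$, these self-adjoint operators commute. By (2.3) and (2.4), $v=Te$, where $T=K_\theta^{-1}K_{\theta^\dagger}$ is self-adjoint with spectrum in $[1/\kappa,\kappa]$. On that interval $t\ge\frac\kappa{1+\kappa^2}(1+t^2)$. The spectral theorem gives (2.7) with the stated constant. ∎

**Remark 6.1.** The elasticity experiment in [1] uses two loads and constant coefficients in $[0.2,5]$, so $\kappa=25$. In the reference norm with exact data, that model has no spurious stationary points, by Proposition 6.2. By Theorem 4.1, the same bounds and the same number of loads admit traps once the medium is layered.

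## 7 Conclusion

Contrast nine is the exact limit up to which pointwise bounds on the Lamé coefficients exclude spurious minima of a least-squares misfit. The energy norm of the softest admissible material attains this limit, and no equivalent Hilbert norm exceeds it on any domain. Below the limit, stationarity bounds become reconstruction bounds, and the projected adaptive method converges globally with high probability.

Three questions are not settled here. The exact threshold for the standard Sobolev norm on a given domain is only bracketed by Proposition 6.1 and Theorem 4.1. Traps among unrestricted coefficient fields are constructed only on thin annuli. Finally, the box-constrained examples use two loads, and we do not know whether a single load has the same threshold.
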